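# The Price of Private Particles in Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle trees allow planning in partially observable stochastic games (POSGs) with very large state spaces. The existing general-sum guarantee concerns one tree, from which every player's policy is computed. Separate agents, however, hold separate particles. We determine how many they need for their separately computed policies to form an $\epsilon$-Nash equilibrium. Let $m$ count private history–action pairs, and let two players exchange $B$ bits before play. For $\epsilon\le c/\log m$, the worst-case number of particles is

$$\tilde\Theta\!\left(\frac1{\epsilon^2}\Big(m+\frac{m^2}{B+1}\Big)\right).$$

With no communication and failure probability $\delta$, it is $\tilde\Theta(m^2/(\epsilon^2\delta^2))$. In contrast, $O((m+\log(1/\delta))/\epsilon^2)$ particles suffice if the tree is shared or the game is zero sum. The lower bound holds for every planning algorithm, even with binary actions, known dynamics and unlimited shared randomness. Thus playing an approximate equilibrium can cost as much as agreeing exactly on a joint policy.

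## 1 Introduction

This paper studies equilibrium planning by agents who each approximate the same game with their own samples. Two vehicles at a junction may face the same distribution of traffic while representing it with different logs or simulators. Their particle sets then agree in distribution but differ in content.

Becker and Sunberg [1] introduced the conditional distribution information set tree (CDIT), which attaches particle beliefs to the joint histories of a POSG. They showed that an equilibrium of a particle CDIT is likely to be an approximate equilibrium of the true game, even in the general-sum case. We ask what happens when **each player builds its own CDIT**. Both trees may be accurate, and both may be solved exactly, yet the two resulting policies may belong to different equilibria. The players can respond by drawing more particles or by talking. We find the rate at which one resource substitutes for the other.

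Our contributions are organized as follows. After the background in Section 2, Section 3 defines planning with private CDITs and states the tradeoff. Section 4 gives a protocol that uses one broadcast message, and Section 5 bounds its particle count for any number of players. Section 6 contains the main contribution, a lower bound that matches up to logarithmic factors.

## 2 Background

### 2.1 Partially observable stochastic games

A POSG has $N\ge2$ players, a measurable state space, and finite action and observation sets. It also has a transition kernel $\mathcal T$, a joint observation kernel $\mathcal Z$, rewards, a finite horizon and an initial distribution $b_0$. Action sets may vary with time. We scale rewards so that each player's discounted return lies in $[0,1]$ on every trajectory.

A policy $\pi^i$ maps private action–observation histories to action distributions, and $\sigma^i$ denotes a pure policy. With $U^i$ the expected return, let

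$$\mathrm{NashConv}(\pi)=\sum_i\Big[\max_{\sigma^i}U^i(\sigma^i,\pi^{-i})-U^i(\pi)\Big].$$

We call $\pi$ an *$\epsilon$-equilibrium* if $\mathrm{NashConv}(\pi)\le\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$.

Let $m_i$ count player $i$'s history–action pairs at private histories with at least two actions. The *size* of the game is $m=\sum_i m_i$. Player $i$ has at most $e^{m_i}$ pure policies.

### 2.2 Particle CDITs

A particle CDIT starts with $C$ independent states from $b_0$, each of weight one. At each joint action node, the states are propagated through $\mathcal T$. At each observation child, their weights are multiplied by the likelihood under $\mathcal Z$. We keep every joint observation as a child and do not resample.

The chance probability of a child is its total weight divided by that of its parent. Rewards are weighted averages over particles. These normalizations telescope along each history, so the utility on the tree is

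$$\hat U^i(\pi)=\frac1C\sum_{c=1}^C U_c^i(\pi),\tag{1}$$

where $U_c$ is the utility on the tree containing only particle $c$. The functions $U_c$ are i.i.d., take values in $[0,1]$ and have mean $U$.

### 2.3 Limitations of single-tree guarantees

Fix $N$. By (1), Hoeffding's inequality and a union bound over pure joint policies, $O((m+\log(1/\delta))/\epsilon^2)$ particles make all utilities accurate to $\epsilon/(2N)$ with probability $1-\delta$. This is the trajectory-tree argument of [2]. An equilibrium of the tree is then an $\epsilon$-equilibrium, as in [1].

In a two-player zero-sum game, the same count suffices for private trees. A maximin policy of a tree accurate to $\epsilon/4$ secures the true value up to $\epsilon/2$, whatever the opponent computes. General-sum equilibria have no such interchangeability.

Decentralized planners can avoid the problem by generating identical trees [3]. Work on inconsistent beliefs instead checks whether agents will choose the same action, and communicates when they might not [4]. Neither approach determines how many private samples are needed. Communication lower bounds for Nash equilibrium [5] give each player its own payoffs only. Here each player has an accurate estimate of the whole game.

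### 2.4 Limitations of exact-agreement bounds

A replicable algorithm must return identical outputs on independent samples when given a shared seed [6]. This requirement can square the dependence on dimension [7, 8]. Closely related results limit the extraction of identical random strings from correlated sources, with or without communication [9, 10].

These lower bounds do not apply directly to equilibrium play. The players output different objects, and each may act badly on a small fraction of its histories. That tolerance matters in other problems: Hopkins, Impagliazzo and Ye [11] show that approximate replicability restores linear dependence on dimension in PAC learning.

### 2.5 Summary of improvements

We show that approximate Nash equilibrium offers no such relief, and we determine the effect of every communication budget. To our knowledge, these are the first matching bounds for this problem. The upper bound adapts known sampling tools. The new step is a game in which any approximate equilibrium lets the players extract an identical, informative label from their own policies.

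## 3 Private conditional distribution information set trees

A *game form* specifies everything about a POSG except $b_0$ and $\mathcal T$. A *$(C,B)$-protocol* for a game form runs as follows.

1. Each player receives its own independent $C$-particle CDIT, including the sampled states.
2. The players broadcast at most $B$ bits in total, in any number of rounds.
3. Each player outputs its own policy.

Computation, private randomness and a public random seed are free. The particles come from black boxes, so the seed cannot make them coincide.

A protocol is *$(\epsilon,\delta)$-correct* if, for every $b_0$ and $\mathcal T$, the outputs form an $\epsilon$-equilibrium with probability at least $1-\delta$. Let $C^*(m,B,\epsilon,\delta)$ be the least $C$ for which every two-player game form of size at most $m$ has such a protocol.

**Theorem 3.1.** *There are absolute constants $c,c',m_0>0$ such that the following holds for $m\ge m_0$ and $\epsilon\le c/\log m$. The bounds*

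$$\frac{cR}{\log^4m}\le C^*(m,B,\epsilon,\delta)\le c'R\log^2(m/\epsilon)$$

*are valid in both of these cases:*

- *$B\ge0$, $\delta=1/3$, and $R=\epsilon^{-2}\big(m+m^2/(B+1)\big)$;*
- *$B=0$, $1/m\le\delta\le1/3$, and $R=m^2/(\epsilon^2\delta^2)$.*

The upper bounds follow from Corollary 5.4, and the lower bounds are Theorem 6.6. In particular, matching the particle count of a shared tree requires $\tilde\Omega(m)$ bits, roughly the length of a whole policy.

## 4 Finding approximate Nash equilibria on private CDITs

Let $q=\lceil4Nm/\epsilon\rceil$. Let $\Pi_q$ be the set of joint policies whose action probabilities are multiples of $1/q$, so $|\Pi_q|\le(q+1)^m$. Put

$$\Lambda=m\ln(q+1)+\ln(2/\delta),\qquad\beta=6\Lambda/\epsilon.$$

Write $\hat F_i(\pi)$ for the NashConv of $\pi$ on player $i$'s tree. The protocol has four steps.

1. The seed assigns each $\pi\in\Pi_q$ a variable $E_\pi\sim\mathrm{Exp}(1)$ and a uniform $B$-bit tag, all independent.
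2. Player $i$ gives $\pi$ the score $E_\pi\exp(\beta\hat F_i(\pi))$.
3. Player 1 selects its lowest-scoring joint policy and broadcasts the tag.
4. Every other player selects its own lowest-scoring joint policy with that tag. Each player outputs its component of its selection.

For $B=0$, this combines the exponential mechanism with correlated sampling, as in replicable learning [7]. The use of tags follows [12, 13].

## 5 Convergence guarantees for private CDITs

We first separate the bias of $\hat F_i$ from its fluctuation. Only the bias grows with $m$, and it is the same for all players. We then bound the probability that two selections differ.

### 5.1 Bias and fluctuation of NashConv

Call $\xi$ *$\lambda$-sub-Gaussian* if $\mathbb Ee^{t\xi}\le e^{t^2\lambda^2/2}$ for all real $t$. These parameters add under sums, and their squares add under independent sums. Let $F(\pi)=\mathbb E\hat F_i(\pi)$.

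**Lemma 5.1.** *For each $\pi$, the variable $\hat F_i(\pi)-F(\pi)$ is $(N/\sqrt C)$-sub-Gaussian, and*

$$\mathrm{NashConv}(\pi)\le F(\pi)\le\mathrm{NashConv}(\pi)+\sqrt{Nm/(2C)}.$$

*Proof.* By (1), replacing one particle changes $\hat F_i(\pi)$ by at most $2N/C$. The bounded differences inequality [14] gives the first claim. The lower bound on $F$ is Jensen's inequality.

For each player $j$, the errors $(\hat U^j-U^j)(\sigma^j,\pi^{-j})$ are at most $e^{m_j}$ variables, each $1/(2\sqrt C)$-sub-Gaussian. Their expected maximum is at most $\sqrt{m_j/(2C)}$. Sum over $j$ and apply Cauchy–Schwarz. ∎

### 5.2 Agreement of the selections

The following is a finite version of the Poisson matching lemma [13].

**Lemma 5.2.** *Let $w,w'$ be positive weights on a finite set equipped with independent $\mathrm{Exp}(1)$ variables $E_a$ and uniform $B$-bit tags. Put $W=\sum_aw(a)$. Let $a^*$ minimize $E_a/w(a)$, and let $a'$ minimize $E_a/w'(a)$ among elements with the tag of $a^*$. Then $P(a^*=a)=w(a)/W$, and*

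$$P(a'\ne a^*)\le2^{-B}\sum_{a,b}\frac{w(a)w(b)}{W^2}\left(\frac{w'(b)w(a)}{w(b)w'(a)}-1\right)_+.$$

*Proof.* The minimum $T=E_{a^*}/w(a^*)$ is exponential with mean $1/W$. It is independent of $a^*$, which has the stated law. Given $T$ and $a^*=a$, each excess $E_b-Tw(b)$ with $b\ne a$ is $\mathrm{Exp}(1)$.

Element $b$ beats $a$ under $w'$ exactly when its excess is less than

$$Tw(b)\left(\frac{w'(b)w(a)}{w(b)w'(a)}-1\right).$$

The probability of this is at most the positive part of that quantity. Independently, the tags match with probability $2^{-B}$. Sum over $b$ and average over $a$ and $T$. ∎

### 5.3 General-sum Nash equilibrium approximation

**Theorem 5.3.** *Let $\lambda=\beta N/\sqrt C$. If $\lambda^2\le\Lambda$, the protocol fails to output an $\epsilon$-equilibrium with probability at most*

$$\delta/2+3(N-1)\lambda e^{20\lambda^2}2^{-B}.$$

*Proof.* An exact equilibrium exists by the theorems of Nash and Kuhn. Round it to $\pi_0\in\Pi_q$, changing each probability by at most $1/q$. The total variation changes sum to at most $m/(2q)$ over all private histories. By coupling, every utility, with or without a fixed deviation, changes by at most that amount. Hence $\mathrm{NashConv}(\pi_0)\le Nm/q\le\epsilon/4$. The hypothesis gives $C\ge36N^2m/\epsilon^2$, so Lemma 5.1 yields $F(\pi_0)\le\epsilon/2$.

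Let $p$ be the deterministic distribution on $\Pi_q$ proportional to $e^{-\beta F}$. Put $\xi_i=\beta(F-\hat F_i)$. Each $\xi_i(\pi)$ is $\lambda$-sub-Gaussian, and player $i$ ranks policies using the weights $w_i=pe^{\xi_i}$.

Any $\pi$ that is not an $\epsilon$-equilibrium has $F(\pi)>\epsilon$. Player 1 therefore selects such a policy with probability at most

$$\sum_{\pi:F(\pi)>\epsilon}\mathbb E\frac{w_1(\pi)}{w_1(\pi_0)}\le|\Pi_q|e^{-\beta\epsilon/2+2\lambda^2}\le|\Pi_q|e^{-\Lambda}\le\delta/2.$$

Now fix $i\ne1$ and let $\bar\xi=\sum_ap(a)\xi_1(a)$. Jensen's inequality shows that $\bar\xi$ is $\lambda$-sub-Gaussian and that $\sum_aw_1(a)\ge e^{\bar\xi}$. For $a,b\in\Pi_q$, define

$$\Delta=\xi_1(a)-\xi_1(b)+\xi_i(b)-\xi_i(a),\qquad\Gamma=2(\xi_1(a)-\bar\xi)+\xi_i(b)-\xi_i(a).$$

Apply Lemma 5.2 conditionally on the trees, and use $(e^\Delta-1)_+\le|\Delta|e^\Delta$. Players 1 and $i$ select different policies with probability at most

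$$2^{-B}\sum_{a,b}p(a)p(b)\,\mathbb E\big[|\Delta|e^\Gamma\big].$$

The trees are independent, so $\Delta$ is $\sqrt8\lambda$-sub-Gaussian and $\Gamma$ is $\sqrt{20}\lambda$-sub-Gaussian. Cauchy–Schwarz bounds each expectation by $3\lambda e^{20\lambda^2}$. A union bound over $i$ finishes the proof. ∎

**Corollary 5.4.** *The protocol is $(\epsilon,\delta)$-correct under either condition:*

- *$C\ge\big(72N^2\Lambda/(\epsilon\delta)\big)^2$, with any $B\ge0$;*
- *$C\ge36N^2\epsilon^{-2}\max\{\Lambda,64\Lambda^2/B\}$, with $B\ge2\log_2(6N/\delta)$.*

*Proof.* In the first case, $\lambda\le\delta/(12N)$. In the second, $\lambda^2\le\min\{\Lambda,B/64\}$, so $\lambda e^{20\lambda^2}\le e^{21\lambda^2}\le2^{B/2}$. In both cases the last term in Theorem 5.3 is at most $\delta/2$. ∎

The public seed can be replaced by a short message.

**Proposition 5.5.** *For fixed $N$, the protocol can be run without a public seed, using $O(\log(m/(\epsilon\delta)))$ extra bits and adding at most $\delta$ to its failure probability.*

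The proof is in the appendix.

## 6 Lower bounds for private CDITs

The argument has four parts. Section 6.1 shows that nearby approximate trajectories of an expanding map can be given a common label. Section 6.2 constructs a game, and Section 6.3 shows that its approximate equilibria encode such trajectories. Section 6.4 bounds the probability of obtaining a common label from private particles.

Throughout, $m$ is sufficiently large and

$$L=\lceil4\log_2m\rceil,\quad n=\Big\lfloor\frac m{40L}\Big\rfloor,\quad\alpha=10^{-6},\quad\nu=\frac\alpha{400},\quad\eta=\frac1{36},\quad\tau=\frac{1280L\epsilon}{\eta\nu^2}.$$

The assumption $\epsilon\le c/\log m$ ensures $\tau\le1$. For bit vectors, $|\cdot|$ is Hamming weight and $\oplus$ is addition modulo two. For a real vector, $\mathrm{sg}$ records which coordinates are positive. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

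### 6.1 Approximate trajectories of an expanding map

We use a standard expander, as in expander codes [15]. A proof is in the appendix.

**Lemma 6.1.** *There are eight permutations $j\mapsto j_e$ of $\{1,\dots,n\}$ such that the linear map $(Hu)_j=\bigoplus_{e=1}^8u_{j_e}$ satisfies $|Hu|\ge4|u|$ whenever $|u|\le\alpha n$.*

Note also that $|Hu|\le8|u|$ for all $u$. A *near-orbit* is a sequence $f=(f_0,\dots,f_L)$ in $\{0,1\}^n$ with $|f_\ell\oplus Hf_{\ell-1}|\le\alpha n/2$ for all $\ell\ge1$. Two near-orbits are *adjacent* if $|f_\ell\oplus g_\ell|\le\alpha n/2$ for all $\ell$. This defines a graph on the set $V$ of near-orbits, and $|V|\le2^m$.

Even a long path in this graph cannot move the first layer far. The argument iterates the clustering property of approximate codewords used, for example, in [16].

**Lemma 6.2.** *Let $0\le k\le L$. If $f$ and $g$ have graph distance at most $2^k$, then $|f_\ell\oplus g_\ell|\le\alpha n/2$ for all $\ell\le L-k$.*

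*Proof.* The case $k=0$ is the definition. For $k\ge1$, split the path in half. Induction gives $|f_\ell\oplus g_\ell|\le\alpha n$ for $\ell\le L-k+1$. For $\ell\le L-k$, Lemma 6.1 then gives

$$4|f_\ell\oplus g_\ell|\le|Hf_\ell\oplus Hg_\ell|\le|f_{\ell+1}\oplus g_{\ell+1}|+\alpha n\le2\alpha n.\qquad∎$$

A random low-diameter partition, in the spirit of [17], now turns adjacency into equality.

**Lemma 6.3.** *There is a random map $Q:V\to V$ such that, for each adjacent pair $f,g$, with probability at least $1-3/m^2$,*

$$Q(f)=Q(g)\quad\text{and}\quad|Q(f)_0\oplus f_0|\le\alpha n/2.$$

*Proof.* Draw independent $E_\omega\sim\mathrm{Exp}(1)$ for $\omega\in V$. Let $Q(f)$ minimize $E_\omega\exp(\mathrm{dist}(f,\omega)/m^2)$ over the connected component of $f$. Lemma 5.2 with $B=0$ gives $P(Q(f)\ne Q(g))\le e^{2/m^2}-1$.

Since $f$ itself has weight one, the probability that $\mathrm{dist}(f,Q(f))>2^L$ is at most $2^me^{-m^2}$. Otherwise, Lemma 6.2 applies with $k=L$. ∎

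### 6.2 A family of two-player games

We define a game for each $\theta\in\mathbb R^n$. Each player makes one binary decision after one private observation. We call the possible observations *gates*. Let $\pi_v$ be the probability that the owner of gate $v$ plays 1 there.

Each gate has a *gain* $\psi_v$, listed below. Inside a formula, a gate's name stands for its probability. The indices range over $1\le j\le n$, $1\le\ell\le L$ and $1\le e,k\le8$.

| Gate | Owner | Gain |
|---|---|---|
| $x_{0,j}$ (input) | 1 | $2\Phi(\theta_j)-1$ |
| $x'_{0,j}$ | 2 | $x_{0,j}-1/2$ |
| $y_{\ell,j,e}$ | 2 | $x_{\ell-1,j_e}-e/9$ |
| $z_{\ell,j,k}$ | 1 | $\sum_ey_{\ell,j,e}-k+1/2$ |
| $x'_{\ell,j}$ | 2 | $\sum_k(-1)^{k+1}z_{\ell,j,k}-1/2$ |
| $x_{\ell,j}$ | 1 | $x'_{\ell,j}-1/2$ |

The gates with the same $(\ell,j)$ form a *block*. There are $G=2n+18nL$ gates, so the size of the game is $2G\le m$.

We realize the gains by the usual reduction from polymatrix to Bayesian games [18]. After padding with zero coefficients, write

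$$\psi_v=t_v+\sum_{e=1}^8c_{v,e}\pi_{v_e}.$$

Here each $v_e$ belongs to the other player, $|c_{v,e}|\le1$ and $|t_v|\le8$.

The hidden state is $(v,e,\zeta)$, with $v$ and $e$ uniform and independent. If $v=x_{0,j}$, then $\zeta\sim\mathcal N(\theta_j,1)$, and otherwise $\zeta=0$. The state never changes, apart from a clock. The owner of $v$ observes $v$ and plays $a$. The other player observes $v_e$ and plays $a'$. Their respective rewards are

$$\tfrac12+\tfrac1{32}a(t_v+8c_{v,e}a')\qquad\text{and}\qquad\tfrac12.$$

At input gates, $t_v$ is replaced in the reward by the sign of $\zeta$, which has mean $t_v$.

Only $b_0$ depends on $\theta$, and a private CDIT is determined by its $C$ initial states. Player $i$'s utility is $\frac12+\frac1{32G}\sum_v\pi_v\psi_v$, summed over its own gates. Define the *value* of gate $v$ as $\bar v=\mathbf 1[\psi_v>0]$. Then

$$\mathrm{NashConv}(\pi)=\frac1{32G}\sum_v|\psi_v|\,|\pi_v-\bar v|.\tag{2}$$

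### 6.3 Approximate equilibria encode near-orbits

Call $\theta$ *typical* if at most $\nu n$ coordinates satisfy $|\theta_j|<\nu\tau$. Fix a typical $\theta$ and an $\epsilon$-equilibrium $\pi$.

A gate is *decided* if $|\psi_v|\ge\nu\tau/2$. This threshold is less than $\eta$. A decided gate is *clean* if $|\pi_v-\bar v|\le\eta$, and *faulty* otherwise. By (2),

$$\sum_{v\text{ decided}}|\pi_v-\bar v|\le\frac{64G\epsilon}{\nu\tau}\le\eta\nu n.\tag{3}$$

Thus at most $\nu n$ gates are faulty.

An assignment of bits to gates is *faithful* if it differs from the values on at most $\nu n$ decided gates. Rounding each $\pi_v$ to a nearest bit gives a faithful assignment. For any assignment, let $f_\ell$ collect the bits at the gates $x_{\ell,j}$, and let $g_\ell$ collect those at $x'_{\ell,j}$. Player 1 can read $f$ from its own rounded policy, and player 2 can read $g$ from its own.

**Lemma 6.4.** *For a faithful assignment, $f$ and $g$ are adjacent near-orbits, and $|f_0\oplus\mathrm{sg}\,\theta|\le3\nu n$.*

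*Proof.* First consider a block with $\ell\ge1$ whose eight $y$ gates are clean and which has no faulty gate. Let $I$ be the sum of the values of its $y$ gates. Their probabilities sum to within $8\eta=2/9$ of $I$. Each $z_{\ell,j,k}$ is therefore decided, hence clean, with value $\mathbf 1[I\ge k]$. The alternating sum of the $z$ probabilities is then within $2/9$ of $I\bmod2$. So $x'_{\ell,j}$, and in turn $x_{\ell,j}$, are clean with value $I\bmod2$.

Next let $n_\ell$ count the gates $x_{\ell,j}$ that are not clean. A $y$ gate reading a clean gate is decided and has the same value. The eight $y$ gates reading any one gate have thresholds $1/9,\dots,8/9$, so at most one of them is undecided. This is the purification device of [19]. Together with the first paragraph, it gives

$$n_\ell\le n_{\ell-1}+\#\{\text{faulty gates in layer }\ell\}.$$

Since $2\Phi(t)-1\ge t/2$ on $[0,1]$, at most $\nu n$ inputs are undecided. Hence $n_\ell\le2\nu n$ for every $\ell$.

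Write $\bar x_\ell=(\bar x_{\ell,j})_j$. In a layer $\ell\ge1$, all but $8n_{\ell-1}+\nu n\le17\nu n$ blocks read only clean gates and contain no faulty gate. In each such block, $x_{\ell,j}$ and $x'_{\ell,j}$ are clean with value $(H\bar x_{\ell-1})_j$. Faithfulness puts each of $f_\ell,g_\ell$ within $18\nu n$ of both $\bar x_\ell$ and $H\bar x_{\ell-1}$.

In layer zero, $\bar x_0=\mathrm{sg}\,\theta$. Whenever $x_{0,j}$ is clean, $x'_{0,j}$ is decided with the same value. So $f_0$ and $g_0$ are within $3\nu n$ of $\bar x_0$. Consequently,

$$|f_\ell\oplus Hf_{\ell-1}|\le18\nu n+8\cdot18\nu n\le\alpha n/2.$$

The same bound holds for $g$, and $|f_\ell\oplus g_\ell|\le36\nu n\le\alpha n/2$. ∎

### 6.4 The particle–communication tradeoff

We need a Gaussian counterpart of the agreement bounds in [9, 10]. It is derived from Borell's theorem in the appendix. Let $\mu$ be standard Gaussian measure on $\mathbb R^n$.

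**Lemma 6.5.** *Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb E[XY^\top]=\rho I$, where $0\le\rho<1$. Put $\kappa=\sqrt{(1-\rho)/(1+\rho)}$. If $\mu(A),\mu(A')\le\bar\Phi(t)$, then*

$$P(X\in A,Y\in A')\le\bar\Phi(\kappa t)\big(\mu(A)+\mu(A')\big).$$

**Theorem 6.6.** *Let $1/m\le\delta\le1/3$. Every $(C,B)$-protocol that is $(\epsilon,\delta)$-correct on the games of Section 6.2 satisfies*

$$C=\Omega\!\left(\frac{m+m^2/(B+1)}{\epsilon^2\log^4m}\right).$$

*If $B=0$, it also satisfies $C=\Omega\big(m^2/(\epsilon^2\delta^2\log^4m)\big)$.*

*Proof.* Draw $\theta\sim\mathcal N(0,\tau^2I)$. Each coordinate has $P(|\theta_j|<\nu\tau)\le0.8\nu$, so $\theta$ is typical except with probability $e^{-\Omega(n)}$. Obtain $f$ and $g$ by rounding the players' outputs.

*Step 1: a bound for unlimited communication.* By Lemma 6.4, $f_0$ is within $n/4$ of $\mathrm{sg}\,\theta$ with probability at least $1/2$. For a string independent of $\theta$, Hoeffding's inequality bounds this probability by $e^{-n/8}$. Data processing for relative entropy gives $I(\theta;f_0)\ge n/16-\ln2\ge n/20$.

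One particle has mutual information $\frac nG\cdot\frac12\ln(1+\tau^2)$ with $\theta$. The $2C$ particles are independent given $\theta$, so $I(\theta;f_0)\le Cn\tau^2/G$. Therefore

$$C\ge\frac G{20\tau^2}=\Omega\!\left(\frac m{\epsilon^2L^2}\right).\tag{4}$$

*Step 2: reduction to Gaussian inputs.* Let $K=\lceil20LC/G\rceil$. By (4), $K\ge K\tau^2\ge L\ge20$ and $K\le21LC/G$.

Give each player $K$ independent samples from $\mathcal N(\theta_j,1)$ for every $j$. A player simulates its particles by drawing $(v,e)$ privately and using the next unused sample when $v=x_{0,j}$. If the samples run out, it uses zero. The number of requests for a coordinate is binomial with mean $C/G\le K/6$. By the Chernoff bound, it exceeds $K$ with probability at most $2^{-K}\le m^{-4}$. The simulated and true particles can thus be coupled to agree except with probability $2nm^{-4}$.

Let $X$ and $Y$ be the players' vectors of sample means, divided by $\sqrt{\tau^2+1/K}$. The residuals about the means are independent of $(\theta,X,Y)$, so we treat them as private randomness. The pair $X,Y$ satisfies the hypothesis of Lemma 6.5 with

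$$\rho=\frac{K\tau^2}{1+K\tau^2},\qquad\kappa^2=\frac1{1+2K\tau^2}.$$

Each $X_j$ differs in sign from $\theta_j$ with probability $\pi^{-1}\arctan(1/(\tau\sqrt K))<0.08$, and so does each $Y_j$. Except with probability $e^{-\Omega(n)}$, both $\mathrm{sg}\,X$ and $\mathrm{sg}\,Y$ are within $n/8$ of $\mathrm{sg}\,\theta$.

*Step 3: a common label.* Draw $Q$ independently. By Lemmas 6.3 and 6.4, the following event has probability at least $1-\delta-1/m\ge1-2\delta$:

> $f,g\in V$, the labels $Q(f)$ and $Q(g)$ equal the same $\omega$, and both $\mathrm{sg}\,X$ and $\mathrm{sg}\,Y$ are within $n/4$ of $\omega_0$.

By averaging, fix $Q$ and all public and private randomness so that this probability bound still holds. There are at most $2^B$ transcripts. For each transcript $M$, the output $f$ is a function of $X$, and $g$ is a function of $Y$. Define

$$A_{M,\omega}=\{X:\ f(X,M)\in V,\ Q(f(X,M))=\omega,\ |\mathrm{sg}\,X\oplus\omega_0|\le n/4\},$$

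and define $A'_{M,\omega}$ in the same way from $g$ and $Y$.

Each of these sets has measure at most $e^{-n/8}\le\bar\Phi(\sqrt n/4)$. For fixed $M$, each family is disjoint as $\omega$ varies. Sum Lemma 6.5 over $\omega$ and then over $M$ to obtain

$$1-2\delta\le2^B\cdot2\bar\Phi(\chi),\qquad\chi=\kappa\sqrt n/4.\tag{5}$$

*Step 4: solving for $C$.* Since $2\bar\Phi(\chi)\le e^{-\chi^2/2}$, inequality (5) gives $\chi^2\le2\ln(3\cdot2^B)$. When $B=0$, it gives $2\Phi(\chi)-1\le2\delta\le2/3$. This forces $\chi\le1$, and then $\chi\le4\delta$. On the other hand, $G\ge18nL$ implies

$$\chi^2\ge\frac n{48K\tau^2}\ge\frac{n^2}{56C\tau^2}=\Omega\!\left(\frac{m^2}{C\epsilon^2L^4}\right).$$

These bounds and (4) prove the theorem. ∎

### 6.5 Extensions

**Particle noise as part of the strategy.** Opponents do not see each other's particles. One might therefore require only that the conditional mean policies, given $\theta$, the seed and the transcript, form an $\epsilon$-equilibrium with probability $2/3$. The first bound of Theorem 6.6 still holds. Let each player sample a bit at each gate from its actual output, instead of rounding. By (3) for the mean policies and Markov's inequality, the assignment is faithful with conditional probability at least $1-\eta$. The events in Steps 1 and 3 retain probability at least $1/2$, and the rest is unchanged.

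**Binary observations and constant accuracy.** Gate names can be revealed one bit at a time, over $O(\log m)$ steps without decisions. This changes the size by a constant factor. If rewards are bounded per step, as in [1], the final reward can also be paid for $L$ undiscounted steps. The $\tilde\Omega(m^2/(B+1))$ bound then holds at constant additive accuracy, with binary actions, binary observations and horizon $O(\log m)$.

**Cooperative games.** With a common reward, a natural goal is a nearly optimal joint policy. The appendix proves that the same tradeoff applies.

**Proposition 6.7.** *Theorem 3.1 also holds for common-reward games when success means $U(\pi)\ge\max_{\pi'}U(\pi')-\epsilon$.*

## 7 Conclusion

Private particles cost at most a constant factor over the standard single-tree bound in zero-sum POSGs. In general-sum POSGs, they square the dependence on game size. Exchanging $B$ bits divides the quadratic term by about $B$, and no planner can do substantially better in the worst case.

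The results concern samples and communication. Our protocol enumerates a policy grid and takes exponential time, and the constants in the lower bound are far from practical. A polylogarithmic gap remains. We also leave open whether a nearly quadratic lower bound for Nash equilibrium holds when $\epsilon$ is a fixed fraction of the entire return range.

## Appendix

### Proof of Proposition 5.5

We adapt Newman's argument [20]. In sequence form, each utility function has at most $(m+1)^N$ coefficients. The utilities of the true game and the $N$ trees are therefore described by a vector in $\mathbb R^d$, where $d=N(N+1)(m+1)^N$.

For each $\pi$, its NashConv in the true game or on a tree is a maximum of at most $e^m$ linear functions of this vector. Fix a seed, compare scores through their logarithms, and break ties in a fixed order. Whether the protocol fails is then determined by the signs of $S=e^{O(\Lambda)}$ affine functions.

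As the vector varies, any $J$ seeds exhibit at most $(2JS+1)^d$ failure patterns. The sets of failing seeds thus have VC dimension $O(d(\Lambda+\log d))$. By [21], a class of VC dimension $h$ has a list of $\mathrm{poly}(h/\delta)$ points whose empirical frequencies match all its probabilities within $\delta$.

Fix such a list of seeds. Player 1 privately chooses a uniform entry and announces its index. For every vector, the failure probability increases by at most $\delta$. Averaging over the trees proves the claim. ∎

### Proof of Lemma 6.1

Choose the permutations independently and uniformly. For a set $S$, its neighbors are the indices $j$ with $j_e\in S$ for some $e$. For $1\le k\le\alpha n$, the probability that some $k$-set has at most $6k$ neighbors is at most

$$\binom nk\binom n{6k}\left(\frac{6k}n\right)^{8k}\le\left(\frac{36\exp(7)\,k}n\right)^k\le25^{-k}.$$

These bounds sum to less than one, so some choice of permutations avoids all such events.

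For that choice, the $8k$ edges leaving a $k$-set reach at least $6k$ neighbors. At least $4k$ neighbors therefore receive exactly one edge. When the set is the support of $u$, each of these contributes a one to $Hu$. ∎

### Proof of Lemma 6.5

The vectors $X$ and $Y$ can be represented as conditionally i.i.d. given a common Gaussian vector. The inequality $ab\le(a^2+b^2)/2$ then gives

$$P(X\in A,Y\in A')\le\tfrac12P(X,Y\in A)+\tfrac12P(X,Y\in A').$$

Borell's theorem [22] states that, for $\rho\ge0$, a half-space maximizes $P(X,Y\in A)$ among sets of a given Gaussian measure. Choose $u\ge t$ with $\bar\Phi(u)=\mu(A)$. Conditioning on the smaller of $X_1$ and $Y_1$ gives

$$P(X,Y\in A)\le P(X_1,Y_1>u)=2\int_u^\infty\bar\Phi(\kappa x)\,d\Phi(x)\le2\bar\Phi(\kappa t)\mu(A).$$

The same bound applies to $A'$. ∎

### Proof of Proposition 6.7

For the upper bound, take $\hat F_i(\pi)=\max_{\pi'}U(\pi')-\hat U_i(\pi)$, where $\hat U_i$ is the utility on tree $i$. The unknown constant does not affect any selection. This score is unbiased for the loss and satisfies the fluctuation bound of Lemma 5.1. The proof of Theorem 5.3 applies with $\pi_0$ an optimal pure joint policy.

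For the lower bound, use pairs $(\ell,j)$, with $0\le\ell\le L$, as the observations of both players. Player 2 announces one bit. Player 1 announces eight bits. Their parity is its claim about player 2's bit at $(\ell,j)$. For $\ell\ge1$, the eight bits themselves are its claims about player 2's bits at $(\ell-1,j_e)$.

Choose player 1's observation uniformly, choose one of its claims uniformly, and show the corresponding pair to player 2. Pay $1/2$ if the claim is correct. When player 1 observes $(0,j)$, pay another $1/2$ if its claim equals $\mathbf 1[\zeta>0]$, where $\zeta\sim\mathcal N(\theta_j,1)$.

The exact orbit starting at $\mathrm{sg}\,\theta$ maximizes every expected reward term, so the loss is a sum of nonnegative terms. Replacing each action distribution by a most likely action multiplies each term by at most $2^9$. After this rounding, an $\epsilon$-optimal policy makes at most $2^9\cdot18n(L+1)\epsilon\le\nu n$ incorrect claims. It also misses the sign of at most $2^{11}n(L+1)\epsilon/(\nu\tau)\le\nu n$ coordinates with $|\theta_j|\ge\nu\tau$.

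Let $f$ collect player 1's parities and $g$ collect player 2's bits. Then $|f_\ell\oplus g_\ell|\le\nu n$ and $|f_\ell\oplus Hg_{\ell-1}|\le\nu n$. For typical $\theta$, also $|f_0\oplus\mathrm{sg}\,\theta|\le2\nu n$. This gives the conclusion of Lemma 6.4.

The proof of Theorem 6.6 now applies with $G=n(L+1)$, changing only absolute constants. The game has size $O(m)$, so rescaling $m$ completes the proof. ∎
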